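\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\sss}{\scriptscriptstyle}
\newcommand{\EG}{E^{\sss\rm G}}
\newcommand{\ESCA}{E^{\sss\rm SCA}}
\newcommand{\PG}{P^{\sss\rm G}}
\newcommand{\PSCA}{P^{\sss\rm SCA}}
\newcommand{\piG}{\pi^{\sss\rm G}}
\newcommand{\piSCA}{\pi^{\sss\rm SCA}}
\newcommand{\wSCA}{w^{\sss\rm SCA}}
\newcommand{\vep}{\varepsilon}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bmid}{\boldsymbol{m}}

\title{Order-preservation for stochastic cellular automata by counting spin-flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic cellular automata (SCA) search for the ground states of an Ising
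Hamiltonian by updating all spins in parallel. Handa, Kamakura, Kamijima and
Sakai proved that, at high temperature, SCA can be tuned to flip on average at
least as many spins as the Glauber dynamics, while its equilibrium still ranks
configurations almost according to their energy. We give a simpler proof, in
which both assertions come from one two-sided bound on the expected number of
spin-flips. The proof uses a pinning parameter that depends only on the number
of spins, and it doubles the admissible range of the inverse temperature.
\end{abstract}

\section{Introduction}
Many combinatorial optimization problems amount to minimizing an Ising
Hamiltonian $H$ on a finite graph $(V,E)$. The Glauber dynamics is a natural
tool for this task, because its equilibrium, the Gibbs distribution, gives
more mass to configurations of lower energy. Its drawback is that it handles
one spin at a time.

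Dai Pra, Scoppola and Scoppola \cite{dss12} studied a parallel alternative,
called stochastic cellular automata (SCA) in \cite{hkks19}, in which each flip
is penalized through a pinning parameter $q$. Strong pinning brings the
equilibrium near the Gibbs distribution, but suppresses the flips. Handa,
Kamakura, Kamijima and Sakai \cite[Theorem~5.1]{hkks19} showed that the two
demands can be reconciled if the equilibrium is only asked to preserve the
order of the energies up to a given error. Later work treats mixing and
annealing for SCA \cite{fhkkks,fs26} and order-preservation under
perturbations of $H$ \cite{fstu21}. We know of no proof of the theorem other
than the original one.

That proof follows \cite[(14)]{dss12} in expanding the ratio of the SCA weight
to the Boltzmann weight over subsets of $V$ and resumming it into a product.
The quotient of two such products is estimated factor by factor, through a
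chain of inequalities for logarithms and exponentials. This yields a lower
bound on $q$, which must then be matched with an upper bound coming from the
spin-flips.

In this paper, we replace those steps by one observation. Minus the logarithmic
derivative of the SCA weight in the inverse temperature $\beta$ is an expected
pair energy, and the pair energy differs from $H$ by one bounded term for each
flipped spin. Hence \emph{the error in the ordering is controlled by the
expected number of spin-flips}, a quantity that has to be computed anyway.
No product formula for the equilibrium is needed, and $q$ can be fixed in
advance.

Section~\ref{s:def} sets up the two dynamics. Section~\ref{s:flips} bounds the
expected number of spin-flips from both sides, and Section~\ref{s:close}
converts the upper bound into order-preservation. They are put together in
Section~\ref{s:concl}, with the following outcome.

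\begin{thm}
Let $|V|\ge2$ and $q=\frac12\log|V|$.
\begin{itemize}
\item At every temperature, an SCA update flips on average at least as many
spins as a Glauber update.
\item For $\beta>0$ up to twice the bound in \cite{hkks19}, the SCA equilibrium
orders the energies correctly within the error allowed there
(Theorem~\ref{thm:main} gives the details).
\end{itemize}
\end{thm}

Two ingredients are retained from \cite{hkks19} and proved again below:
comparing the dynamics site by site, and bounding the range of $H$ from below
by its standard deviation. The value $e^{-2q}=1/|V|$ is mentioned in
\cite[Section~1.3]{dss12} as the one at which the parallel dynamics resembles
the sequential one. Differentiating a free energy in $\beta$ is a standard
device, and a related derivative is used to study SCA annealing in
\cite[(3.12)]{fhkkks}. Our contribution is to use it to deduce the second
assertion from the computation that proves the first.

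\section{Definition}\label{s:def}
Let $(V,E)$ be a finite simple graph with $n=|V|$ vertices. Fix real fields
$h_x$ and real couplings $J_{x,y}=J_{y,x}$, the latter vanishing unless
$\{x,y\}\in E$. For $\bs,\bt\in\{\pm1\}^V$, the pair energy and the Hamiltonian
are
\begin{align}
\tilde H(\bs,\bt)=-\frac12\sum_{x,y\in V}J_{x,y}\sigma_x\tau_y
 -\frac12\sum_{x\in V}h_x(\sigma_x+\tau_x),\qquad H(\bs)=\tilde H(\bs,\bs).
\end{align}
We assume that $H\not\equiv0$, and write
\begin{align}
a_x(\bs)=\sigma_x\bigg(\sum_{y\in V}J_{x,y}\sigma_y+h_x\bigg),\qquad
\bar K=\max_{x,\bs}|a_x(\bs)|.
\end{align}
Let $D_{\bs,\bt}=\{x\in V:\sigma_x\ne\tau_x\}$. The function
$\tilde H(\bs,\cdot)$ is affine, and the coefficient of $\tau_x$ is
$-\frac12\sigma_xa_x(\bs)$. Therefore (cf.\ \cite[Section~4]{fs26})
\begin{align}\label{eq:increment}
\tilde H(\bs,\bt)=H(\bs)+\sum_{x\in D_{\bs,\bt}}a_x(\bs).
\end{align}

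The Glauber dynamics at inverse temperature $\beta\ge0$ has equilibrium
$\piG_\beta\propto e^{-\beta H}$. Writing $\bs^x$ for $\bs$ with the spin at
$x$ reversed, it moves from $\bs$ to $\bs^x$ with probability
\begin{align}\label{eq:glauber}
\PG_\beta(\bs,\bs^x)
 =\frac1n\,\frac{e^{-\beta H(\bs^x)}}{e^{-\beta H(\bs)}+e^{-\beta H(\bs^x)}}
 =\frac1{n(1+e^{2\beta a_x(\bs)})},
\end{align}
and stays at $\bs$ with the remaining probability.

SCA with pinning parameter $q$ is given by
\begin{align}\label{eq:sca}
\PSCA_{\beta,q}(\bs,\bt)
 =\frac{e^{-\beta\tilde H(\bs,\bt)+q\sum_x\sigma_x\tau_x}}{\wSCA_{\beta,q}(\bs)},
\qquad
\wSCA_{\beta,q}(\bs)=\sum_{\bt}e^{-\beta\tilde H(\bs,\bt)+q\sum_x\sigma_x\tau_x}.
\end{align}
As the exponent is symmetric in $\bs$ and $\bt$, the equilibrium is
$\piSCA_{\beta,q}\propto\wSCA_{\beta,q}$. By \eqref{eq:increment}, changing
$\tau_x$ from $\sigma_x$ to $-\sigma_x$ subtracts $\beta a_x(\bs)+2q$ from the
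exponent, whatever the other spins of $\bt$ are. So SCA flips the spin at $x$
with probability
\begin{align}\label{eq:flip}
\frac1{1+e^{2q+\beta a_x(\bs)}}.
\end{align}

\section{A pinning parameter for more spin-flips}\label{s:flips}
Let $X_{\bs}$ be the configuration reached from $\bs$ in one update, so that
$|D_{\bs,X_{\bs}}|$ is the number of spin-flips. Expectations for the two
dynamics are denoted by $\EG_\beta$ and $\ESCA_{\beta,q}$.

\begin{prp}\label{prp:flips}
Let $n\ge2$ and $q=\frac12\log n$. For all $\beta\ge0$ and all $\bs$,
\begin{align}\label{eq:twosided}
\EG_\beta\big[|D_{\bs,X_{\bs}}|\big]
 \le\ESCA_{\beta,q}\big[|D_{\bs,X_{\bs}}|\big]\le e^{\beta\bar K}.
\end{align}
\end{prp}

\begin{proof}
Fix $x$ and put $t=e^{\beta a_x(\bs)}\ge e^{-\beta\bar K}$. Since
$n(1-t+t^2)\ge\frac34n>1$,
\begin{align}\label{eq:site}
\frac1{n(1+t^2)}\le\frac1{1+nt}\le\frac{e^{\beta\bar K}}n.
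\end{align}
The first two fractions are the flip probabilities \eqref{eq:glauber} and
\eqref{eq:flip}. Now sum over $x$.
\end{proof}

\section{A spin-flip condition for being close to Gibbs}\label{s:close}
We use the following notion of closeness, due to \cite{hkks19}.

\begin{dfn}
Let $\vep>0$ and $R_H=\max H-\min H$. A probability measure $\mu$ on
$\{\pm1\}^V$ is \emph{$\vep$-close to $\piG_\beta$ in the sense of
order-preservation} if $H(\bs)\le H(\bt)+\vep R_H$ whenever
$\mu(\bs)\ge\mu(\bt)$.
\end{dfn}

\begin{prp}\label{prp:close}
Fix $\beta>0$ and $q$, and suppose that
$\ESCA_{b,q}[|D_{\bs,X_{\bs}}|]\le M$ for all $b\in[0,\beta]$ and all $\bs$.
Then
\begin{align}
\piSCA_{\beta,q}(\bs)\ge\piSCA_{\beta,q}(\bt)
\quad\Rightarrow\quad H(\bs)\le H(\bt)+2\bar KM.
\end{align}
\end{prp}

\begin{proof}
Differentiating the sum in \eqref{eq:sca} gives
\begin{align}\label{eq:derivative}
-\frac{\partial}{\partial b}\log\wSCA_{b,q}(\bs)
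 =\ESCA_{b,q}\big[\tilde H(\bs,X_{\bs})\big].
\end{align}
By \eqref{eq:increment}, the right-hand side is within $\bar KM$ of $H(\bs)$,
and likewise for $\bt$. At $b=0$ all configurations have the same weight
$(2\cosh q)^n$. Integrating over $b\in[0,\beta]$, we thus obtain
\[
0\le\log\frac{\wSCA_{\beta,q}(\bs)}{\wSCA_{\beta,q}(\bt)}
 \le\beta\big(H(\bt)-H(\bs)+2\bar KM\big).\qedhere
\]
\end{proof}

\section{Concluding remark}\label{s:concl}
We can now prove the main theorem. Theorem~5.1 of \cite{hkks19} has the
prefactor $1/(2\bar K)$ where \eqref{eq:beta} has $1/\bar K$, and so it is
contained in the following statement.

\begin{thm}\label{thm:main}
Let $\vep>0$ and $v=\sum_{\{x,y\}\in E}J_{x,y}^2+\sum_{x\in V}h_x^2$, and
suppose that
\begin{align}\label{eq:beta}
0<\beta\le\frac1{\bar K}\log\frac{\vep\sqrt v}{2\bar K}.
\end{align}
Then some $q$, which can be taken to be $\frac12\log n$ when $n\ge2$, has both
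of the following properties.
\begin{itemize}
\item $\EG_\beta[|D_{\bs,X_{\bs}}|]\le\ESCA_{\beta,q}[|D_{\bs,X_{\bs}}|]$ for
every $\bs$.
\item $\piSCA_{\beta,q}$ is $\vep$-close to $\piG_\beta$ in the sense of
order-preservation. In particular, every maximizer $\bs$ of $\piSCA_{\beta,q}$
satisfies $H(\bs)\le\min H+\vep R_H$.
\end{itemize}
\end{thm}

\begin{proof}
Let $n\ge2$ and $q=\frac12\log n$. The first inequality in \eqref{eq:twosided}
is the first property. The second allows $M=e^{\beta\bar K}$ in
Proposition~\ref{prp:close}, so the error in the ordering is at most
\[
2\bar Ke^{\beta\bar K}\le\vep\sqrt v\le\vep R_H.
\]
For the last step, note that the monomials of $H$ are centered and orthogonal
under the uniform measure. Thus $H$ has mean zero, which gives $|H|\le R_H$,
and it has mean square $v$.

If $n=1$, then $\sqrt v=\bar K$ and \eqref{eq:beta} forces $\vep>2$, so every
measure is $\vep$-close. With $q=-\beta\bar K/2$, the probability
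\eqref{eq:flip} is at least \eqref{eq:glauber}.
\end{proof}

\begin{rmk}
The degenerate cases entail no loss of generality. The condition $\beta>0$ is
implicit in \cite{hkks19}, whose proof divides by $\beta$. At $\beta=0$ the
first property holds with the same $q$, but the equilibrium is uniform, and so
it is $\vep$-close only in the trivial case $\vep\ge1$. For $n=1$, the
configuration with $a_x=-\bar K$ shows that the first property requires
$2q\le-\beta\bar K$. A negative $q$ is then unavoidable, and it is also what
\cite[(3.3)]{hkks19} prescribes.
\end{rmk}

We end with a by-product that is not needed for the theorem. As pointed out in
\cite{hkks19}, a condition such as \eqref{eq:beta} can be empty on dense
graphs. For instance, on the complete graph with all couplings and fields in
$\{\pm1\}$ we have $\sqrt v\le n=\bar K$, so it is empty for every $\vep<1$.
Our argument also covers such graphs: for $n\ge2$ and $q=\frac12\log n$, both
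properties hold whenever
\begin{align}\label{eq:dense}
0<\beta\le\frac1{\bar K}\log\frac{\vep n}4.
\end{align}

To see this, fix $\bs$ and $S\subset V$. Let $\bt$ be the configuration with
$D_{\bs,\bt}=S$, and let $\bmid=\frac12(\bs+\bt)$. Regard $H$ and $\tilde H$ as
polynomials in real variables. Since $\tilde H$ is symmetric and affine in each
argument, $4H(\bmid)=H(\bs)+2\tilde H(\bs,\bt)+H(\bt)$. Moreover, $H(\bmid)$ is
the average of $H$ over the configurations that agree with $\bs$ off $S$, so it
lies between $\min H$ and $\max H$. By \eqref{eq:increment},
\begin{align}
\bigg|\sum_{x\in S}a_x(\bs)\bigg|
 =\Big|\tfrac32\big(H(\bmid)-H(\bs)\big)+\tfrac12\big(H(\bmid)-H(\bt)\big)\Big|
 \le2R_H.
\end{align}
(Bounds of this type are known for polynomials of any degree on the cube; see
\cite{fhkl}.) Apply this to $S=\{x:a_x(\bs)>0\}$ and to its complement. For
$b\le\beta$, each spin flips with probability at most $e^{\beta\bar K}/n$ by
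\eqref{eq:site}, so the right-hand side of \eqref{eq:derivative} is within
$2R_He^{\beta\bar K}/n$ of $H(\bs)$. The same integration as before bounds the
error in the ordering by $4R_He^{\beta\bar K}/n$, which is at most $\vep R_H$
under \eqref{eq:dense}. The first property holds at all temperatures by
Proposition~\ref{prp:flips}.

\end{document}
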